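# Causal Inference with Arbitrary Deterministic Relations: A Complete Separation Criterion and Its Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which conditional independences follow from a causal DAG together with an arbitrary set of deterministic relations among discrete variables. The standard tool for this task, D-separation, is incomplete. We introduce *hybrid separation* and prove that it is sound and complete, with no restriction on the graph, the relations or the number of states. It yields a faithfulness assumption that holds generically, and a complete procedure for causal discovery with latent variables. We then prove that the entailment problem is EXPTIME-complete, even for two-layer DAGs in which all deterministic relations are known. Hence no polynomial-time repair of D-separation exists, and this conclusion needs no complexity-theoretic assumption. We give efficient complete criteria for localized determinism and for linear models of random vectors. Finally, we show that discrete, linear and unrestricted continuous models entail three different sets of independences.

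**Keywords:** Causal Inference, Deterministic Relations, D-separation, Faithfulness, Constraint-Based Causal Discovery, Computational Complexity

## 1. Introduction

Constraint-based causal discovery compares the independences found in data with those that a candidate graph predicts. For ordinary causal DAGs the predictions are given exactly by d-separation. Deterministic relations create further independences, and such relations are common: a dataset may contain a total and its parts, or a score and the measurements that define it.

Determinism is unavoidable in Joint Causal Inference (JCI) (Magliacane et al., 2016), which pools datasets using intervention variables that are functions of a regime variable. Magliacane et al. handle it with D-separation (Geiger et al., 1990; Spirtes et al., 2000). They note that completeness of this criterion had only been conjectured in general. They therefore admit only a few kinds of deterministic relations, and prove completeness for those.

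In this work we remove all restrictions on the relations. It is not clear in advance that any computable criterion exists: two mutual independence statements together with deterministic relations already have an undecidable implication problem (Li, 2024). We obtain the following results.

1. **A complete criterion.** A statement holds in all discrete models of a DAG and a set of deterministic relations if and only if it is a hybrid separation (Theorem 7).
2. **Causal discovery.** Faithfulness to this criterion is generic, and the causal relations that it identifies are computable for any number of latent variables (Section 5).
3. **Tractable cases.** There are efficient complete criteria for localized determinism (Proposition 11) and for vector-valued linear models (Theorem 12).
4. **The exact complexity.** The discrete problem is EXPTIME-complete, even with complete knowledge of the deterministic relations (Theorem 14).

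The last result shows that the incompleteness of D-separation cannot be cured by more elaborate path-blocking rules. Every sound criterion that can be checked in polynomial time misses some entailed independence.

## 2. Preliminaries

Uppercase letters denote variables and boldface letters denote sets of variables.

### 2.1 Graphs and models

Let $\mathcal G$ be a DAG on a set $\boldsymbol V$ of $n$ variables, some of which may be latent. We write $\mathrm{PA}(V)$ for the parents of $V$. A *deterministic relation* is a pair $\langle\boldsymbol S,V\rangle$. It holds if $V$ is almost surely a measurable function of $\boldsymbol S$. The function is unspecified, and $\boldsymbol S$ may lie anywhere in the graph.

**Definition 1** *Let $\mathcal D$ be a set of deterministic relations. A* model *of $(\mathcal G,\mathcal D)$ is a system of equations $V=f_V(\mathrm{PA}(V),E_V)$, with jointly independent noise terms $E_V$, in which all relations in $\mathcal D$ hold.*

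All spaces are standard Borel, so every distribution that is Markov to $\mathcal G$ and satisfies $\mathcal D$ comes from a model. A model is *discrete* (*finite*) if each variable has countably (finitely) many values. We write $V(e)$ for the value of $V$ when the vector of noise terms equals $e$.

### 2.2 Entailed independences

A statement $\boldsymbol X\perp\!\!\!\perp\boldsymbol Y\mid\boldsymbol W$ is *entailed* by $(\mathcal G,\mathcal D)$ if it holds in every discrete model. We allow the three sets to overlap. The relation $\langle\boldsymbol S,V\rangle$ is then the special case $V\perp\!\!\!\perp V\mid\boldsymbol S$.

The *product* of finitely many discrete models runs them independently and lets each variable be the tuple of its copies. The following observation is standard (see Geiger and Pearl, 1993).

**Lemma 2** *A product of discrete models of $(\mathcal G,\mathcal D)$ is a model of $(\mathcal G,\mathcal D)$. A statement holds in the product iff it holds in every factor.*

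**Proof** The equations and relations hold componentwise. The conditional law of $(\boldsymbol X,\boldsymbol Y)$ given $\boldsymbol W$ is the product of the corresponding laws in the factors. It makes $\boldsymbol X$ and $\boldsymbol Y$ independent iff each of those laws does. ■

We call $\mathcal D$ *complete* if it consists of all minimal deterministic relations of some discrete distribution Markov to $\mathcal G$. In that case one may prefer to quantify only over models with no further deterministic relations. This defines the same entailment, since we can multiply any counterexample by that distribution.

### 2.3 D-separation and its incompleteness

For complete $\mathcal D$, let $\mathrm{DET}(\boldsymbol W)$ be the set of variables determined by $\boldsymbol W$. Two sets are *D-separated* by $\boldsymbol W$ if every path between them has a non-collider in $\mathrm{DET}(\boldsymbol W)$ or a collider that is not an ancestor of $\boldsymbol W$. Endpoints count as non-colliders. D-separation implies independence (Spirtes et al., 2000), but four variables suffice to refute its completeness.

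**Example 3** Let $\mathcal G$ be $C\leftarrow A\to F\leftarrow B$ and let $\mathcal D=\{\langle\{A,B\},F\rangle,\langle\{C,B\},F\rangle\}$. This set is complete: take five independent fair bits and put $A=(a,a')$, $B=(b,b')$, $C=(a,c')$ and $F=a\oplus b$.

In every model $A\perp\!\!\!\perp B\mid C$. As $F$ is a function of $(B,C)$, we get $A\perp\!\!\!\perp\{B,F\}\mid C$, and so $A\perp\!\!\!\perp B\mid\{C,F\}$. Yet the path $A\to F\leftarrow B$ is not blocked.

Thus the D-Faithfulness assumption, which requires every independence to be a D-separation, can be impossible to satisfy. The example lies outside the restricted setting of Magliacane et al. (2016). It does not concern their narrower conjecture about relations among regime and intervention variables.

## 3. Related work

Geiger et al. (1990) proved completeness of D-separation when the only relations say that certain variables are functions of their parents. Spirtes et al. (2000, Section 3.8) gave the sound extension to arbitrary relations. More recently, Mooij (2026) developed an analogous Markov property for bipartite graphical causal models. Discovery methods for particular forms of determinism include those of Lemeire et al. (2012) and Yang et al. (2021). To our knowledge, no complete criterion or decision procedure was known for arbitrary relations.

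General conditional independence implication is undecidable (Li, 2022; Kühne and Yashfe, 2022). The closest negative result is Theorem 10 of Li (2024), which uses deterministic relations and two mutual independence statements. A single such statement can be expressed by a DAG, so our Theorem 7 shows that two cannot be reduced to one. In databases, Hannula et al. (2021) give polynomial-time algorithms for marginal independences combined with relations that have one determining variable.

Our construction uses several existing ideas. The closure in Definition 4 is an instance of the *chase* (Maier et al., 1979), which Wong (1996) applied to probabilistic dependencies. Splicing two assignments of independent factors is central to the finite factored sets of Garrabrant (2021). He characterizes when *given* functions are conditionally independent under all product distributions, and our soundness argument is close to one direction of that result. Here the functions and their state spaces are unknown, and the point is that a single model with binary noise decides the question for all of them.

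EXPTIME-completeness is known for general full dependencies in databases (Chandra et al., 1981). Our lower bound must work with much less: independent roots, deterministic relations, and the promise that no further deterministic relation is left to infer.

## 4. Hybrid separation

Consider two runs of a model, with noise vectors $e$ and $e'$. For $\omega\subseteq\boldsymbol V$, the *hybrid* $e^\omega$ takes the coordinates in $\omega$ from $e'$ and the others from $e$. Thus $e^\emptyset=e$ and $e^{\boldsymbol V}=e'$. We record which hybrids must agree on each variable if the two runs agree on $\boldsymbol W$.

Given equivalence relations $(\sim_V)_{V\in\boldsymbol V}$ on $2^{\boldsymbol V}$, write $\omega\sim_{\boldsymbol S}\eta$ if $\omega\sim_V\eta$ for all $V\in\boldsymbol S$.

**Definition 4** *The family $(\sim_V)$ is* admissible *for $(\mathcal G,\mathcal D,\boldsymbol W)$ if:*

- **(H1)** *$\omega\sim_{\mathrm{PA}(V)}\eta$ and $V\notin\omega\triangle\eta$ imply $\omega\sim_V\eta$;*
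- **(H2)** *$\omega\sim_{\boldsymbol S}\eta$ and $\langle\boldsymbol S,V\rangle\in\mathcal D$ imply $\omega\sim_V\eta$;*
- **(H3)** *$\emptyset\sim_{\boldsymbol W}\boldsymbol V$.*

*The* hybrid closure *is the least admissible family. We say that $\boldsymbol X$ and $\boldsymbol Y$ are* h-separated *by $\boldsymbol W$, written $\boldsymbol X\perp_h\boldsymbol Y\mid\boldsymbol W$, if in this closure some $\omega$ satisfies*
$$\omega\sim_{\boldsymbol X\cup\boldsymbol W}\emptyset\qquad\text{and}\qquad\omega\sim_{\boldsymbol Y\cup\boldsymbol W}\boldsymbol V .\tag{1}$$

The least family exists because admissibility is preserved under intersection. It is reached from the equality relations by at most $n2^n$ merges of classes. So h-separation can be decided in time $2^{O(n)}$.

**Lemma 5** *In any model, let $E,E'$ be independent copies of the noise vector. Almost surely on the event $\boldsymbol W(E)=\boldsymbol W(E')$, we have $V(E^\omega)=V(E^\eta)$ whenever $\omega\sim_V\eta$ in the hybrid closure.*

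**Proof** Each hybrid has the same law as $E$. Hence, almost surely, all $2^n$ hybrids satisfy the functional equations given by $\mathcal D$. For such an outcome, the equivalence relations defined by $V(E^\omega)=V(E^\eta)$ satisfy (H2). They satisfy (H1) by the structural equations, and (H3) on the stated event. They therefore contain the least admissible family. ■

**Definition 6** *The* canonical model *$\mathcal M_{\boldsymbol W}$ draws $\omega\subseteq\boldsymbol V$ by including each element independently with a fixed probability $\theta\in(0,1)$. The value of $V$ is the $\sim_V$-class of $\omega$ in the hybrid closure.*

By (H1), each $V$ is a function of its parents and the noise bit that records whether $V\in\omega$. By (H2), the relations in $\mathcal D$ hold. So $\mathcal M_{\boldsymbol W}$ is a finite model of $(\mathcal G,\mathcal D)$.

**Theorem 7** *For all $\mathcal G,\mathcal D,\boldsymbol X,\boldsymbol Y,\boldsymbol W$, the following are equivalent:*

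1. *$\boldsymbol X\perp_h\boldsymbol Y\mid\boldsymbol W$;*
2. *$\boldsymbol X\perp\!\!\!\perp\boldsymbol Y\mid\boldsymbol W$ holds in every model in which $\boldsymbol W$ is discrete;*
3. *$\boldsymbol X\perp\!\!\!\perp\boldsymbol Y\mid\boldsymbol W$ is entailed by $(\mathcal G,\mathcal D)$;*
4. *$\boldsymbol X\perp\!\!\!\perp\boldsymbol Y\mid\boldsymbol W$ holds in $\mathcal M_{\boldsymbol W}$.*

**Proof** The implications $2\Rightarrow3\Rightarrow4$ are immediate.

For $4\Rightarrow1$, let $x$ be the value of $\boldsymbol X$ at $\emptyset$ and $y$ the value of $\boldsymbol Y$ at $\boldsymbol V$. By (H3), $\boldsymbol W$ has the same value $w$ at both points. Both $(x,w)$ and $(y,w)$ have positive probability, so by independence $(x,y,w)$ does too. Any $\omega$ that produces these values satisfies (1).

For $1\Rightarrow2$, let $\omega$ satisfy (1), and put $F=E^\omega$ and $F'=E^{\boldsymbol V\setminus\omega}$. The pair $(F,F')$ arises by exchanging some coordinates of $E$ and $E'$, so it has the same law as $(E,E')$. By Lemma 5, almost surely on $\{\boldsymbol W(E)=\boldsymbol W(E')=w\}$,
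$$\boldsymbol X(F)=\boldsymbol X(E),\qquad\boldsymbol Y(F)=\boldsymbol Y(E'),\qquad\boldsymbol W(F)=w.$$
The same lemma with $E$ and $E'$ interchanged gives $\boldsymbol W(F')=w$. Hence, for all measurable sets $a,b$,
$$P(\boldsymbol X\in a,\boldsymbol W=w)\,P(\boldsymbol Y\in b,\boldsymbol W=w)\le P(\boldsymbol X\in a,\boldsymbol Y\in b,\boldsymbol W=w)\,P(\boldsymbol W=w).$$
Add the four inequalities obtained from $a$ or its complement and $b$ or its complement. Both sides sum to $P(\boldsymbol W=w)^2$, so all four are equalities. ■

In particular, every D-separation is an h-separation. In Example 3, the witness for the missing independence is $\omega=\{B\}$.

Constraint-based methods usually test pairs of variables. The next result shows that entailment for sets still reduces to entailment for pairs.

**Corollary 8** *If $\boldsymbol X\perp_h\boldsymbol Y\mid\boldsymbol W$ and $\boldsymbol X\perp_h\boldsymbol Y'\mid\boldsymbol W$, then $\boldsymbol X\perp_h\boldsymbol Y\cup\boldsymbol Y'\mid\boldsymbol W$.*

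**Proof** Let $\omega$ and $\eta$ be the respective witnesses. Apply Lemma 5 in $\mathcal M_{\boldsymbol W}$ to the outcome $(E,E')=(\omega,\boldsymbol V)$, which has positive probability. Here $E^\eta=\omega\cup\eta$, so
$$\omega\cup\eta\sim_{\boldsymbol X\cup\boldsymbol W}\omega\sim_{\boldsymbol X\cup\boldsymbol W}\emptyset,\qquad\omega\cup\eta\sim_{\boldsymbol Y'\cup\boldsymbol W}\boldsymbol V.$$
By symmetry, also $\omega\cup\eta\sim_{\boldsymbol Y}\boldsymbol V$. ■

## 5. Causal discovery with deterministic relations

### 5.1 Faithfulness

Call a discrete model *h-faithful* if its independences are exactly the h-separations. Boeken et al. (2024) show that ordinary faithfulness holds on an open dense set. The same is true for h-faithfulness under any deterministic constraints.

**Proposition 9** *Every pair $(\mathcal G,\mathcal D)$ has a finite h-faithful model. Among the distributions of its models with values in $\mathbb N^{\boldsymbol V}$, the h-faithful ones are open and dense in total variation.*

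**Proof** Let $\mathcal M^\theta$ be the product of the models $\mathcal M_{\boldsymbol W}$ over all $\boldsymbol W$. It is h-faithful by Theorem 7 and Lemma 2, and so is its product with any discrete model $\mathcal M$.

As $\theta\to0$, the model $\mathcal M^\theta$ concentrates on one point $(c_V)_V$. Relabel the values of each $V$ in $\mathcal M\times\mathcal M^\theta$ injectively into $\mathbb N$, sending $(j,c_V)$ to $j$ for $j\le m$. For large $m$ and small $\theta$, the resulting distribution is arbitrarily close to that of $\mathcal M$. This proves density.

There are finitely many statements, and each dependence is witnessed by a strict inequality between continuous functions of the distribution. This proves openness. ■

### 5.2 A complete discovery procedure

Suppose an oracle gives the set $\mathcal I$ of all independences among the observed variables $\boldsymbol O$. This includes the set $\mathcal D$ of deterministic relations among them. A DAG, with any number of latent variables, *explains* $\mathcal I$ if its h-separations among $\boldsymbol O$ with respect to $\mathcal D$ are exactly $\mathcal I$.

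By Proposition 9, every explanation has an h-faithful model that produces the same oracle answers. So the ancestral relations identifiable from $\mathcal I$ under h-faithfulness are exactly those shared by all explanations.

**Corollary 10** *The set of ancestral structures on $\boldsymbol O$ that occur in explanations of $\mathcal I$ is computable from $\mathcal I$.*

**Proof** We use the canonical DAG of Evans (2016). Call a directed path *hidden* if all its interior vertices are latent. From $\mathcal G$, form $\mathcal G'$ as follows. Draw an edge between observed variables whenever a hidden path leads from one to the other. For each latent $L$, take the set of observed variables reached from $L$ by hidden paths. For each distinct nonempty set of this kind, add one latent root with those children.

The two graphs have the same ancestral structure on $\boldsymbol O$. Their finite models also have the same marginals on $\boldsymbol O$. From $\mathcal G$ to $\mathcal G'$, substitute the equations of the latent variables and store their noise terms, which can be chosen finite, in the corresponding roots. Conversely, let one representative latent variable draw the value of each root, and let every latent variable pass on all values that it receives.

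As $\mathcal D$ involves only $\boldsymbol O$, Theorem 7 shows that $\mathcal G$ explains $\mathcal I$ iff $\mathcal G'$ does. It therefore suffices to test the finitely many DAGs with at most $2^{|\boldsymbol O|}$ latent variables. ■

The passage to $\mathcal G'$ preserves the JCI assumptions that the regime and intervention variables are neither caused by nor confounded with system variables. The corollary thus also gives a complete, though exhaustive, JCI method for discrete data with arbitrary relations among the observed variables.

### 5.3 Localized determinism

In JCI the relations often involve only the regime and intervention variables. The exponential cost is then confined to those variables.

**Proposition 11** *Let $\boldsymbol A$ be a set of $k$ variables that is closed under taking parents and contains every variable occurring in $\mathcal D$. Then h-separation can be decided in time $2^{O(k)}n^{O(1)}$.*

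**Proof** For $V\in\boldsymbol A$, (H1) and induction show that the class of $\omega$ depends only on $\omega\cap\boldsymbol A$. All rules for these variables have their premises in $\boldsymbol A$. So their relations can be computed on $2^{\boldsymbol A}$.

For $V\notin\boldsymbol A$, only (H1) and (H3) apply. Thus $\sim_V$ is the relation given by the premise of (H1), with the classes of $\emptyset$ and $\boldsymbol V$ merged if $V\in\boldsymbol W$.

Fix $\omega\cap\boldsymbol A$. Introduce Boolean variables $o_V,p_V,q_V$ for the statements $V\in\omega$, $\omega\sim_V\emptyset$ and $\omega\sim_V\boldsymbol V$. With $U$ ranging over $\mathrm{PA}(V)$, impose:

- $p_V$ for $V\in\boldsymbol X\cup\boldsymbol W$, and $q_V$ for $V\in\boldsymbol Y\cup\boldsymbol W$;
- the already computed values of $p_V,q_V$ for $V\in\boldsymbol A$;
- $p_V\Rightarrow\neg o_V$, $p_V\Rightarrow p_U$, $q_V\Rightarrow o_V$ and $q_V\Rightarrow q_U$ for $V\notin\boldsymbol A\cup\boldsymbol W$;
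- $\neg o_V\Rightarrow p_U$ and $o_V\Rightarrow q_U$ for $V\in\boldsymbol W\setminus\boldsymbol A$.

A witness of (1) satisfies these clauses. Conversely, given a satisfying assignment, define $\omega\setminus\boldsymbol A$ by the $o_V$. Induction along the graph shows that $p_V$ and $q_V$ imply their intended statements, so $\omega$ is a witness. It remains to solve $2^k$ instances of 2-SAT. ■

## 6. Continuous variables

### 6.1 Linear models

A model is *linear* if its variables and noise terms are finite-dimensional real vectors, and its structural equations and deterministic relations are linear. We assume that each noise term has a finite nonsingular covariance matrix. It need not be Gaussian.

Let $\mathbf 1\in\mathbb R^{\boldsymbol V}$ be the all-ones vector. For subspaces $K_V\subseteq\mathbb R^{\boldsymbol V}$, write $K_{\boldsymbol S}=\bigcap_{V\in\boldsymbol S}K_V$. Take the least family of subspaces such that
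$$\{x\in K_{\mathrm{PA}(V)}:x_V=0\}\subseteq K_V,\qquad K_{\boldsymbol S}\subseteq K_V\ \text{ for }\langle\boldsymbol S,V\rangle\in\mathcal D,\qquad\mathbf 1\in K_{\boldsymbol W}.\tag{2}$$

**Theorem 12** *The statement $\boldsymbol X\perp\!\!\!\perp\boldsymbol Y\mid\boldsymbol W$ holds in all linear models of $(\mathcal G,\mathcal D)$ iff*
$$\mathbf 1\in K_{\boldsymbol X\cup\boldsymbol W}+K_{\boldsymbol Y\cup\boldsymbol W}.\tag{3}$$
*This can be checked with a number of arithmetic operations polynomial in $n$ and $|\mathcal D|$. Every h-separation satisfies (3).*

**Proof** In a linear model write $\boldsymbol S(e)=M_{\boldsymbol S}e$. The relations hold for every $e$, because the noise covariance is nonsingular. Let $x\cdot e$ multiply each noise block $e_V$ by the scalar $x_V$. For $e\in\ker M_{\boldsymbol W}$, the subspaces $\{x:x\cdot e\in\ker M_V\}$ satisfy (2). Hence
$$K_V\cdot\ker M_{\boldsymbol W}\subseteq\ker M_V.\tag{4}$$

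Let $E$ be standard Gaussian on $\mathbb R^{\boldsymbol V}$, and let $V$ be its projection onto $K_V^\perp$. By (2) this is a linear model, with kernels $K_V$. Applying (4) to it gives $K_V\cdot K_{\boldsymbol W}\subseteq K_V$.

Suppose the independence holds in this Gaussian model. Then the conditional cross-covariance vanishes, so the projections of $K_{\boldsymbol X}^\perp$ and $K_{\boldsymbol Y}^\perp$ onto $K_{\boldsymbol W}$ are orthogonal. Their orthogonal complements within $K_{\boldsymbol W}$ are $K_{\boldsymbol X\cup\boldsymbol W}$ and $K_{\boldsymbol Y\cup\boldsymbol W}$. These therefore span $K_{\boldsymbol W}$, which gives (3).

Conversely, let $\mathbf 1=x+y$ as in (3), and let $T$ be the support of $x$. The indicator $\mathbf 1_T$ is a polynomial in $x$ without constant term, so $\mathbf 1_T\in K_{\boldsymbol X\cup\boldsymbol W}$. Also $\mathbf 1_{T^c}=y\cdot(\mathbf 1-\mathbf 1_T)\in K_{\boldsymbol Y\cup\boldsymbol W}$.

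By (4), in any linear model $\ker M_{\boldsymbol W}$ is then the direct sum of a subspace of $\ker M_{\boldsymbol X}$ supported on $T$ and a subspace of $\ker M_{\boldsymbol Y}$ supported on $T^c$. Observing $\boldsymbol W$ amounts to observing one function of $E_T$ and one function of $E_{T^c}$. Hence $E_T\perp\!\!\!\perp E_{T^c}\mid\boldsymbol W$. Moreover, $\boldsymbol X$ is a function of $(\boldsymbol W,E_{T^c})$ and $\boldsymbol Y$ is a function of $(\boldsymbol W,E_T)$. The independence follows.

The least family is found by Gaussian elimination, with at most $n^2$ increases in dimension. Finally, the relations defined by $\mathbf 1_\omega-\mathbf 1_\eta\in K_V$ are admissible, so (1) implies (3). ■

Linear models entail strictly more than discrete ones. Take roots $A_1,A_2,A_3$, a function $C_{ij}$ of each pair, and a function $U$ of all three. Impose $\langle\{C_{ij},A_k\},U\rangle$ for $\{i,j,k\}=\{1,2,3\}$.

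In a linear model, suppose a change $(e_1,e_2,e_3)$ of the roots preserves all $C_{ij}$. Then $U$ is preserved by $(e_1,e_2,0)$, $(e_1,0,e_3)$ and $(0,e_2,e_3)$, hence by half their sum. So the $C_{ij}$ determine $U$, and $U\perp\!\!\!\perp A_1\mid\{C_{12},C_{13},C_{23}\}$. This fails when the roots are fair bits and all the functions are parities.

### 6.2 Nonlinear models

The discreteness of $\boldsymbol W$ cannot be dropped from Theorem 7.

**Proposition 13** *There is an h-separation whose independence statement fails in a model with continuous conditioning variables, although the deterministic relations of that model hold for every noise value.*

**Proof** See Appendix A. ■

Consequently, rules that are valid for arbitrary random variables, such as those of Dawid (1979), cannot derive all independences entailed in discrete models.

## 7. The complexity of entailment

A complete set $\mathcal D$ can be exponentially large. D-separation uses it only through the function $\mathrm{DET}$, so we also consider inputs in which this function is given by a Boolean circuit.

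**Theorem 14** *Deciding whether $(\mathcal G,\mathcal D)$ entails $X\perp\!\!\!\perp Y\mid\boldsymbol W$ is EXPTIME-complete in each of the following settings:*

1. *$\mathcal D$ is given as a list;*
2. *$\mathcal D$ is promised to be complete, and is given by a circuit for $\mathrm{DET}$.*

*This holds even if $X,Y$ are distinct variables outside $\boldsymbol W$ and every edge of $\mathcal G$ leads from a root to a leaf.*

Membership follows from Theorem 7. For hardness, we encode an alternating computation in the hybrids. The independence will be entailed exactly when the computation accepts.

### 7.1 The construction

A *program* has a finite set of states and a list of Boolean registers. A *configuration* $\gamma=(q,\sigma)$ consists of a state and the register values. An *instruction* $\alpha$ leads from a state $q$ to a state $q'\ne q$. It either leaves the registers alone, or is applicable only if a specified register $i$ has a specified value $b$, which it changes to $1-b$. We write $\alpha\gamma$ for the result.

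A *rule* $\rho$ at $q$ is a possibly empty set of instructions leading from $q$. The *winning* configurations form the least set with the following property: $\gamma$ wins if, for some rule at its state, every instruction in the rule is applicable and leads to a winning configuration. The other configurations are *losing*.

Deciding whether a given $\gamma_0$ wins is EXPTIME-hard, because alternating polynomial space equals EXPTIME (Chandra, Kozen and Stockmeyer, 1981). Keep the tape in the registers, and the machine state and head position in $q$. A bit is read or written by one or two instructions through auxiliary states. Existential branching uses several rules, universal branching uses one rule with several instructions, and acceptance uses an empty rule.

**Roots.** The set $\boldsymbol R$ of roots contains:

- $(q,f)$ for each state $q$ and *flag* $f\in\{0,1\}$;
- $(i,b)$ for each register $i$ and value $b$;
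- a *token* $T_t$ for each transition $t$ defined below;
- a *lock* $L$, an *answer* $A$, and an idle root $J$.

For $\gamma=(q,\sigma)$, let $[\gamma,f]$ consist of $(q,f)$ and all $(i,\sigma_i)$.

**Transitions.** As in a reversible Petri net, each transition $t$ has two disjoint sides $P_t,P'_t$, which are not both empty. It also has one *owner*, a variable of the graph.

| Transition | $P_t$ | $P'_t$ | Owner |
|---|---|---|---|
| $\mathrm{flag}(q)$ | $\{(q,0)\}$ | $\{(q,1)\}$ | $F_q$ |
| $(\alpha,f)$ | $\{(q,f),(i,b)\}$ | $\{(q',f),(i,1-b)\}$ | $M_\alpha$ |
| in | $\emptyset$ | $[\gamma_0,0]$ | $O$ |
| out | $[\gamma_0,1]$ | $\{A\}$ | $O$ |

The register entries are omitted if $\alpha$ leaves the registers alone. The two *blocks* of $t$ are $P_t\cup\{T_t,L\}$ and $P'_t\cup\{T_t,L\}$. The only block containing $A$ is $N_*=\{A,T_{\rm out},L\}$. No block contains $J$.

**Leaves.** For each block $N$ there is a leaf $C_N$ with parents $N$. A leaf $H$ has parents $\boldsymbol R\setminus\{A\}$. The *wide* leaves have parents $\boldsymbol R$. They are the owners and one further variable $Z$.

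**Relations.** Let $\mathcal D_0$ consist of:

- **(R1)** $\langle\mathrm{PA}(V),V\rangle$ for each leaf $V$;
- **(R2)** $\langle\{C_N\}\cup(\boldsymbol R\setminus N),U\rangle$ for each block $N$ of a transition with owner $U$;
- **(R3)** $\langle\{Z\},O\rangle$, all $\langle\{Z\},M_\alpha\rangle$, and $\langle\{F_q\}\cup\{M_\alpha:\alpha\in\rho\},Z\rangle$ for each rule $\rho$ at each state $q$;
- **(R4)** $\langle\{O,H,A\},C_{N_*}\rangle$.

The query is $L\perp\!\!\!\perp A\mid\boldsymbol W$, where $\boldsymbol W$ consists of $H$, $O$ and all $C_N$. The construction takes polynomial time.

### 7.2 Correctness

A *flip* of a block $N$ joins a set $\omega\subseteq\boldsymbol R$ disjoint from $N$ to the set $\omega\cup N$. A *marking* is a set of roots with no token and no lock. An *intermediate* contains the lock and exactly one token. We call both kinds of sets *regular*. There are at least three tokens, so the complement of a regular set is not regular.

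Every block contains the lock. A flip at a marking must therefore add a block. A flip at an intermediate with token $T_t$ must remove one of the two blocks of $t$. Hence flips preserve regularity. Moreover, two distinct markings are two flips apart exactly when they have the form $\mu\cup P_t$ and $\mu\cup P'_t$, with $\mu$ disjoint from $P_t\cup P'_t$. We call this step, in either direction, a *firing* of $t$.

**Lemma 15** *If $\gamma_0$ wins, then $(\mathcal G,\mathcal D_0)$ entails the query.*

**Proof** By (H1) and (R1), hybrids with the same roots are equivalent for all variables. We may thus work with subsets of $\boldsymbol R$.

The two ends of a flip of $N$ are equivalent for $C_N$, since one is equivalent to $\emptyset$, the other to $\boldsymbol R$, and (H3) applies. By (R2) they are equivalent for the owner. So are the two ends of a firing.

We show by induction on the definition of winning that $[\gamma,0]\sim_Z[\gamma,1]$ for all winning $\gamma$. Let $\gamma=(q,\sigma)$ win by the rule $\rho$. Firing $\mathrm{flag}(q)$ gives $[\gamma,0]\sim_{F_q}[\gamma,1]$. For $\alpha\in\rho$, the induction hypothesis gives
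$$[\gamma,0]\sim_{M_\alpha}[\alpha\gamma,0]\sim_Z[\alpha\gamma,1]\sim_{M_\alpha}[\gamma,1].$$
By (R3), the two ends are equivalent for each $M_\alpha$, and then for $Z$.

It follows that
$$\boldsymbol R\sim_O\emptyset\sim_O[\gamma_0,0]\sim_O[\gamma_0,1]\sim_O\{A\}.$$
The sets $\{A\}$ and $\boldsymbol R$ are also equivalent for $A$. They are equivalent for $H$ and each $C_N$ with $N\ne N_*$, by (H3) and because $A$ is not a parent of these leaves. Now (R4) makes them equivalent for $C_{N_*}$. Finally $\{A\}\sim_L\emptyset$, so $\omega=\{A\}$ satisfies (1). ■

**Lemma 16** *If $\gamma_0$ loses, then the query fails in a finite model $\mathcal N$ of $(\mathcal G,\mathcal D_0)$.*

**Proof** For $\gamma=(q,\sigma)$, let $\iota_\gamma=[\gamma,0]\cup[\gamma,1]\cup\{T_{\mathrm{flag}(q)},L\}$. For each wide leaf, define an undirected graph on $2^{\boldsymbol R}$:

- $\Gamma(F_q)$ consists of the flips of the blocks of $\mathrm{flag}(q)$.
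- $\Gamma(Z)$ is the union of the $\Gamma(F_q)$, with the edges at $\iota_\gamma$ and at $\boldsymbol R\setminus\iota_\gamma$ deleted for every losing $\gamma$.
- $\Gamma(M_\alpha)$ is $\Gamma(Z)$ together with the flips of the transitions owned by $M_\alpha$.
- $\Gamma(O)$ is $\Gamma(Z)$ together with the flips of in and out, and the extra edge $\{\emptyset,\boldsymbol R\}$.

All these graphs are invariant under complementation. Only the extra edge joins a regular set to an irregular one.

In $\mathcal N$ the roots are fair bits, and $\omega$ is the set of roots equal to one. Let $C_N$ be $\omega\cap N$, with the values $\emptyset$ and $N$ identified. Define $H$ in the same way from $\boldsymbol R\setminus\{A\}$. Let each wide leaf $U$ be the component of $\omega$ in $\Gamma(U)$. Then (R1), (R2) and the first two types of relations in (R3) hold by construction.

Consider the relation in (R3) for a rule $\rho$ at $q$. Suppose two sets agree on $F_q$ but not on $Z$. Their component in $\Gamma(F_q)$ contains a deleted edge. Up to complementation, it is therefore the three-vertex path $[\gamma,0],\iota_\gamma,[\gamma,1]$ for a losing $\gamma$ with state $q$.

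Some $\alpha\in\rho$ is inapplicable at $\gamma$ or leads to a losing configuration. In $\Gamma(M_\alpha)$ the vertex $\iota_\gamma$ is isolated. The only markings reachable from $[\gamma,f]$ are itself and, if defined, $[\alpha\gamma,f]$. Indeed, the flag firings at both are deleted, and $\alpha$ cannot be applied twice because $q'\ne q$. So $M_\alpha$ separates all three vertices of the path, and (R3) holds.

For (R4), the only pairs of distinct sets that agree on $H$ and $A$ are
$$\{\emptyset,\ \boldsymbol R\setminus\{A\}\}\qquad\text{and}\qquad\{\{A\},\ \boldsymbol R\}.\tag{5}$$
Let $\kappa$ be the component of $\emptyset$ in $\Gamma(O)$ without the extra edge. Since $\gamma_0$ loses, its only markings are $\emptyset$ and $[\gamma_0,0]$. The component of $\emptyset$ in $\Gamma(O)$ consists of the members of $\kappa$ and their complements. It contains $\boldsymbol R$, but neither $\{A\}$ nor $\boldsymbol R\setminus\{A\}$. So $O$ separates both pairs in (5), and (R4) holds.

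Finally, $\boldsymbol R$ agrees with $\emptyset$ on $\boldsymbol W$, and $H$ and $O$ exclude every other set. Given this value of $\boldsymbol W$, the variables $L$ and $A$ are the same fair bit. ■

This settles the first setting of Theorem 14. The second requires more, since the consequences of $\mathcal D_0$ may themselves be hard to compute. We enlarge $\mathcal D_0$ to a complete set that is easy to evaluate and is still satisfied by $\mathcal N$.

**Lemma 17** *There is a complete set $\mathcal D$ for $\mathcal G$ such that:*

1. *every model of $(\mathcal G,\mathcal D)$ satisfies $\mathcal D_0$;*
2. *$\mathrm{DET}(\boldsymbol S)$ is computable in polynomial time from $\boldsymbol S$, the program and $\gamma_0$;*
3. *if $\gamma_0$ loses, then $\mathcal N$ satisfies $\mathcal D$.*

**Proof** See Appendix A. ■

**Proof of Theorem 14** By Lemmas 15–17, each of $(\mathcal G,\mathcal D_0)$ and $(\mathcal G,\mathcal D)$ entails the query iff $\gamma_0$ wins. The algorithm in Lemma 17 can be converted to a circuit in polynomial time. ■

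**Corollary 18** *There is an $\varepsilon>0$ such that no algorithm decides entailment for complete $\mathcal D$ in time $O(2^{n^\varepsilon})$, even with oracle access to $\mathrm{DET}$.*

**Proof** By the time hierarchy theorem, some language in EXPTIME cannot be decided in time $O(2^m)$ on inputs of length $m$. Our reduction maps it to instances with $n\le m^c$ variables, for a constant $c$ and large $m$. Oracle calls on these instances can be answered in polynomial time. An algorithm with $\varepsilon=1/(2c)$ would decide the language in time $2^{O(\sqrt m)}$, a contradiction. ■

## 8. Conclusions and discussion

Hybrid separation describes exactly what a causal DAG predicts about independence when discrete variables obey arbitrary deterministic relations. It provides a satisfiable and generic faithfulness assumption, and makes complete constraint-based discovery possible in principle. In the worst case its cost cannot be reduced to polynomial time by any criterion. Efficient complete methods must therefore use further structure, such as localized determinism or linearity.

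Several questions remain. We have not characterized entailment for nonlinear models with continuous conditioning variables, and Proposition 13 shows that the answer there is different. The criterion of Theorem 12 is sound for scalar linear models, but our completeness proof uses vector-valued variables. Our lower bound for complete $\mathcal D$ concerns access through $\mathrm{DET}$, and does not measure time against the length of a full list of relations. Finally, the procedure of Corollary 10 assumes an independence oracle and enumerates graphs. A practical version might combine the clauses of Proposition 11 with a logic-based method such as ACID (Magliacane et al., 2016).

## Appendix A. Proofs

### A.1 Proof of Proposition 13

Take roots $A_1,\dots,A_4$ and leaves $Z,C,B,H,U$. The parents of the leaves have index sets $12$, $124$, $134$, $234$ and $1234$, respectively. Let $\mathcal D$ say that each leaf is determined by its parents, and add
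$$\langle\{C,A_3\},U\rangle,\quad\langle\{B,A_2\},U\rangle,\quad\langle\{U,A_1\},Z\rangle,\quad\langle\{Z,H\},C\rangle,\quad\langle\{H,A_1\},B\rangle.$$
Put $\boldsymbol W=\{B,C,H\}$ and denote hybrids by their root indices.

The first two added relations give $3\sim_U1234\sim_U2$. The third gives $3\sim_Z2$, so $\emptyset\sim_Z3\sim_Z2\sim_Z234$. Also $\emptyset\sim_H1234\sim_H234$. The last two relations now give $\emptyset\sim_C234$ and $\emptyset\sim_B234$. Thus $\omega=234$ witnesses $A_1\perp_hA_2\mid\boldsymbol W$.

The counterexample uses a Jacobian that does not factorize, as in the feedback example of Spirtes (1995). Take independent fair bits $b_1,\dots,b_4$ and standard Gaussians $x_1,x_2$. Put $A_1=(b_1,x_1)$, $A_2=(b_2,x_2)$, $A_3=b_3$ and $A_4=b_4$. Let $Z=(s,t)$ be the unique solution of
$$x_1=s+b_1t,\qquad x_2=t-b_2s.$$
With $\pi=b_2\oplus b_3\oplus b_4$, set
$$H=(b_2\oplus b_4,\ b_3\oplus b_4),\qquad C=(Z,\ b_2\oplus b_4),\qquad U=(\pi,\ t-\pi s).$$
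Let $B=A_1$ if $b_3\ne b_4$, and let $B$ be a special symbol otherwise.

The first, fourth and fifth added relations are immediate. For the second, if $b_3=b_4$ then $U=A_2$. Otherwise $\pi=1-b_2$ and $(B,A_2)$ determines $Z$. For the third, $(U,A_1)$ gives two linear equations for $(s,t)$ with determinant $1+b_1\pi\ne0$.

The event $H=(0,0)$ has probability $1/4$ and is independent of $(A_1,A_2)$. On this event, observing $\boldsymbol W$ amounts to observing $Z$. With $\varphi$ the standard Gaussian density,
$$P\big(b_1,b_2\mid Z=(s,t),\,H=(0,0)\big)\ \propto\ (1+b_1b_2)\,\varphi(s+b_1t)\,\varphi(t-b_2s).$$
The odds ratio is $2$ for every $(s,t)$. So $A_1$ and $A_2$ are dependent given $\boldsymbol W$. ■

### A.2 Proof of Lemma 17

Let $p$ be the least prime larger than the number of transitions. We define auxiliary models in which the roots are independent and uniform on $\mathbb F_p$. Call a set $K$ of wide leaves *closed* if it contains the determined variable of a relation in (R3) whenever it contains all the determining variables. In each model, the wide leaves in a set $K$ are zero and the others share a common value.

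| Family | $C_N$ | $H$ | Common value | Allowed $K$ |
|---|---|---|---|---|
| (a) | sum of the roots in $N$ | tuple of its parents | sum of all roots | closed |
| (b$_t$) | $0$ for blocks of $t$, otherwise $L$ | $L$ | $L$ | closed, containing the owner of $t$ |
| (c) | $0$ | $0$ | $J$ | closed |
| (d$_{N'}$) | tuple of its parents if $N=N'$, otherwise $0$ | tuple of its parents | not used | all wide leaves |
| (e) | $L$ if $N=N_*$, otherwise $0$ | $L+J$ | $J$ | empty |

Here $t$ ranges over the transitions, and $N'$ over the blocks and $\emptyset$. Let $\mathcal D$ be the complete set of relations of the product of all these models. By Lemma 2, $V\in\mathrm{DET}(\boldsymbol S)$ iff $\boldsymbol S$ determines $V$ in each of them.

**Part 1.** We check $\mathcal D_0$ in each auxiliary model. (R1) is clear, and (R3) holds because $K$ is closed.

For (R2), we may assume that the owner is not in $K$. In (a), the total sum is $C_N$ plus the roots outside $N$. In (b$_t$), $N$ is then not a block of $t$, so $C_N=L$. In (c) and (e), we have $J\notin N$.

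For (R4), the pair $(H,A)$ determines all roots in (a) and (d). In (b) we have $H=L$, in (c) we have $C_{N_*}=0$, and in (e) we have $C_{N_*}=H-O$.

**Part 2.** Determination in a single auxiliary model is decided by linear algebra over $\mathbb F_p$. In each of (a), (b$_t$) and (c), it suffices to examine the least allowed set $K_0$ containing the wide leaves of $\boldsymbol S$. This set is found by forward chaining.

To see why, let $K$ be another allowed set. If $K$ contains the wide leaves of $\boldsymbol S$, then $K\supseteq K_0$. In that case $\boldsymbol S$ is unchanged, and every other variable is unchanged or becomes zero. Otherwise $\boldsymbol S$ additionally reveals the common value, and so determines all wide leaves, while the remaining variables are unchanged. Either way, $\boldsymbol S$ determines at least the variables that it determines for $K_0$. Thus polynomially many models suffice.

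**Part 3.** Let $\omega\ne\eta$ be outcomes of $\mathcal N$, and let $\boldsymbol S$ be the set of variables on which they agree. It suffices to show that $\mathrm{DET}(\boldsymbol S)=\boldsymbol S$, for then this pair violates no relation in $\mathcal D$.

Put $\Delta=\omega\triangle\eta$, and let $K$ be the set of wide leaves in $\boldsymbol S$. It is closed because $\mathcal N$ satisfies (R3). Call a set of roots *reversed* if it is contained in one of $\omega,\eta$ and disjoint from the other. By the definition of $\mathcal N$:

- a root is in $\boldsymbol S$ iff it is outside $\Delta$;
- $C_N\in\boldsymbol S$ iff $N$ is disjoint from $\Delta$ or reversed;
- $H\in\boldsymbol S$ iff $\Delta=\{A\}$ or $\boldsymbol R\setminus\{A\}$ is reversed.

For each $V\notin\boldsymbol S$ we exhibit an auxiliary model in which $\boldsymbol S$ does not determine $V$.

*Case 1: $V$ is a root.* Use (c) with all wide leaves zero.

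*Case 2: $V=H$.* Some parent of $H$ lies in $\Delta$. Use (d$_\emptyset$).

*Case 3: $V=C_N$.* Then $N$ meets $\Delta$. If $H\notin\boldsymbol S$ or $A\in N\cap\Delta$, use (d$_N$). In that model, some root in $N\cap\Delta$ affects $C_N$ but no variable of $\boldsymbol S$.

Otherwise $\boldsymbol R\setminus\{A\}$ is reversed, and so is every block other than $N_*$. Hence $N=N_*$ and $A\notin\Delta$, so $\{\omega,\eta\}$ is one of the pairs in (5). We showed that $O$ separates these pairs. So do the other wide leaves, because exactly one member of each pair is regular. Therefore $\boldsymbol S$ consists of $A$, $H$ and the $C_{N'}$ with $N'\ne N_*$. In (e) these reveal only $A$ and $L+J$, which do not determine $V=L$.

*Case 4: $V$ is wide.* If $J\in\Delta$, use (c) with the set $K$. Assume from now on that $J\notin\Delta$. Then $H\in\boldsymbol S$ only if $\Delta=\{A\}$.

Suppose first that $\mathbf 1_\Delta$ is not in the $\mathbb F_p$-span of the indicators of the reversed blocks. By linear duality, some vector $x$ supported on $\Delta$ sums to zero over every reversed block but has nonzero total sum. In (a) with the set $K$, the root assignments $0$ and $x$ agree on $\boldsymbol S$ and differ on $V$.

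Suppose instead that $\mathbf 1_\Delta=\sum_Nc_N\mathbf 1_N$, where $c_N=0$ unless $N$ is reversed. Since $\Delta\ne\emptyset$, there is a reversed block, and so $L\in\Delta$. Evaluating at a token $T_t\in\Delta$ shows that the coefficients of the two blocks of $t$ sum to one. Evaluating at $L$ shows that all coefficients sum to one. Every reversed block has its token in $\Delta$, so the number of tokens in $\Delta$ is $1$ modulo $p$. By the choice of $p$, it equals $1$.

Thus all reversed blocks belong to one transition $t$. Its sides are disjoint and not both empty. Evaluating at a root in a nonempty side shows that its two coefficients are $0$ and $1$ in some order. So $\Delta$ is itself a reversed block of $t$.

The pair $\{\omega,\eta\}$ is therefore a flip, and the owner of $t$ lies in $K$. Use (b$_t$) with the set $K$. The set $\boldsymbol S$ contains neither $L$ nor $H$. It contains no $C_N$ of another transition, since such a block meets $\Delta$ in $L$ and is not reversed. So each variable of $\boldsymbol S$ is zero or a root other than $L$, and $\boldsymbol S$ does not determine $V=L$. ■
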